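# On ReLU networks which comply with Demographic Parity in the context of Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^p$ be a feature vector with law $\mathcal N(m_s,\Sigma_s)$ in the sensitive group $s\in\{1,2\}$. Chzhen and Schreuder (2020) noticed that, for $\Sigma_2=2\Sigma_1$, an affine prediction satisfies Demographic Parity only if it is constant. We ask whether ReLU networks of unrestricted size do better. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, we prove that a fair network with an $r$-dimensional image exists if and only if
$$\lambda_1\cdots\lambda_r\;\ge\;1\;\ge\;\lambda_{p-r+1}\cdots\lambda_p .$$
In their example all fair networks are therefore constant. With $K$ groups, non-constant fair networks exist for a set of parameters of positive measure if and only if $p\ge 2K-2$. For two groups with a common covariance and $p\ge2$, we determine which predictions are limits of fair networks.

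## 1 Introduction

Regression under Demographic Parity is now well understood when all measurable predictions are allowed. If the sensitive attribute is an input, the best fair prediction comes from a Wasserstein barycenter (Le Gouic et al., 2020; Chzhen et al., 2020). If it is not, Chzhen and Schreuder (2020) built a family of fair predictions, and Divol and Gaucher (2024) found the optimal one for two groups. Later work on this setting includes post-processing algorithms and relaxed constraints (Chzhen et al., 2024; Generali Lince et al., 2026).

In practice, predictions and fair representations (Zemel et al., 2013) are taken from a restricted class. Chzhen and Schreuder warned that such a class may have no useful fair member, and gave a Gaussian model in which this happens for affine functions. One would expect the difficulty to disappear for universal approximators such as ReLU networks. Constraints on group averages can indeed be built into a network (Troxell et al., 2026), but we know of no work that decides when a network can equalize entire distributions.

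We settle this for two Gaussian groups, and find all possible dimensions of a fair representation computed by a network. For any number of groups, and for Gaussian mixtures, we find the sharp number of features below which generic models admit only constants. For two groups with a common covariance, we construct enough fair networks to identify their closure.

**Organization.** Section 2 states the question and Section 3 answers it. Section 4 discusses the limits of the results. Most proofs are deferred to Section 6.

**Notation.** We write $T\sharp\mu$ for a push-forward, $\mu|_P$ for a restriction, $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ for the canonical basis. The law $\mathcal N(0,\sigma^2\mathbf I)$ on any Euclidean space is denoted by $\gamma_\sigma$. A polyhedron is a finite intersection of closed half-spaces.

## 2 Setup and general goal

Let $S\in[K]$, $K\ge2$, be the sensitive attribute, and let $\mu_s$ be the law of $X\in\mathbb R^p$ given $S=s$. Each $\mu_s$ is a non-degenerate Gaussian law, or a finite mixture of such laws with positive weights. No prediction takes $S$ as an input.

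**Definition 2.1 (Demographic Parity).** A map $f:\mathbb R^p\to\mathbb R^k$ is *fair* if $f\sharp\mu_1=\dots=f\sharp\mu_K$.

**Definition 2.2 (Network).** A continuous map $f:\mathbb R^p\to\mathbb R^k$ is a *network* if $\mathbb R^p$ is a finite union of polyhedra $P_j$, with non-empty disjoint interiors, on which $f$ equals affine maps $\ell_j(x)=A_jx+b_j$. The $\ell_j$ are its *pieces*. Its *rank* is $\max_j\operatorname{rank}A_j$.

These are exactly the maps computed by finite ReLU networks (Arora et al., 2018). The rank is the dimension of the image, and it is zero only for constants.

**Example 2.3 (Chzhen and Schreuder, 2020).** Let $\mu_1=\mathcal N(m_1,\mathbf I)$ and $\mu_2=\mathcal N(m_2,2\mathbf I)$. The variance of an affine function doubles from one group to the other, so fair affine functions are constant.

**Example 2.4 (Two probit units).** In the same model, let $F_s$ be the distribution function of $x_1$ under $\mu_s$, and put $H=F_1-F_2$. Since $H(\pm\infty)=0$, we have $\int\psi(H)\,dH=0$ for every continuous $\psi$. Hence $x\mapsto H(x_1)$ is fair, smooth and non-constant.

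**Example 2.5 (Sorting).** Take two centered groups with covariances $\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$. No affine map of rank two is fair, whereas the network $(\max(x_1,x_2),\min(x_1,x_2))$ is.

Thus non-linearity can help, and we are led to the following problem.

> **Main question:** For which Gaussian groups is there a non-constant fair network? How large can its rank be, and which predictions can fair networks approximate?

**Fair predictions without restriction: a reminder.** Let $f^*(x)=\mathbb E[Y\mid X=x]$ for a target $Y$, and let $\mu^+-\mu^-$ be the Jordan decomposition of $\mu_1-\mu_2$. Denote by $F_\pm$ the distribution functions of $f^*$ under the normalized $\mu^\pm$, and assume that they are continuous. Chzhen and Schreuder set $f_Q=Q\circ F_\pm\circ f^*$ on the set carrying $\mu^\pm$. They show that $f_Q$ is fair for continuous non-decreasing $Q$, and that $Q=(F_+^{-1}+F_-^{-1})/2$ also equalizes the group-wise risks $\int(f^*-f)^2d\mu_s$.

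## 3 Description of the fair networks

**Matching of the pieces.** The law of a network is a sum over its pieces, so the unfairness of one piece might be offset by many others. The next lemma rules this out.

**Lemma 3.1.** *Let $f$ be a fair network and $s,s'\in[K]$. For every piece $\ell$ and every Gaussian component $\nu$ of $\mu_s$, there are a piece $\ell'$ and a component $\nu'$ of $\mu_{s'}$ with $\ell\sharp\nu=\ell'\sharp\nu'$.*

Here $\ell$ and $\ell'$ act on the whole space, and the polyhedra no longer appear. Kivva et al. (2022) identify Gaussian pieces by analytic continuation, under an injectivity assumption which makes almost all fibers finite. This excludes real-valued predictions of several features, for which we use iterated integrals instead.

**Two groups.** Let $\mu_s=\mathcal N(m_s,\Sigma_s)$ for $s=1,2$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$.

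**Theorem 3.2.** *Let $r\in[p]$. A fair network of rank $r$ exists if and only if*
$$\lambda_1\cdots\lambda_r\;\ge\;1\;\ge\;\lambda_{p-r+1}\cdots\lambda_p .\tag{$*$}$$
*In that case there is a fair network $\mathbb R^p\to\mathbb R^r$ whose pieces all have rank $r$ and whose coordinates are maxima of $2r$ affine functions.*

For $r=1$, this says that a non-constant fair network exists exactly when $\Sigma_2-\Sigma_1$ is neither positive definite nor negative definite. In Example 2.3 no depth or width suffices, although two probit units do.

In other models the gain over affine maps is large. Take $\Sigma_1=\mathbf I$ and $\Sigma_2=\operatorname{diag}(2,\dots,2,2^{1-r})$ with $r\in[p]$. By $(*)$, the largest rank of a fair network is $r$. A fair affine map has rank at most one. Indeed, the quadratic form $\Sigma_2-\Sigma_1$ vanishes on its row space and is positive definite on the hyperplane $\{x_p=0\}$.

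If $f^*$ is square-integrable with different means in the two groups, the case $r=1$ also decides when a non-constant network can be fair with equal group-wise risks. Adding a constant $c$ to a fair prediction changes the difference of the risks by $-2c\int f^*d(\mu_1-\mu_2)$, so one value of $c$ cancels it.

**Many groups.** Let $\mu_s$ have $n_s$ components, with $n_1=\min_s n_s$, and put $n=n_2+\dots+n_K$.

**Theorem 3.3.**

1. *If $p<2n$, then for Lebesgue-almost every choice of means and covariances, and for all mixture weights, every fair network is constant.*
2. *If $p\ge 2n$, there are mixture weights and a non-empty open set of means and covariances for which some $x\mapsto|\langle\beta,x\rangle+b|$ with $\beta\ne0$ is fair. If $p\ge2n+1$, the same holds without the absolute value.*

For $K$ Gaussian groups the threshold is $p=2K-2$, and two ReLU units attain it. Passing from affine functions to arbitrary networks lowers the threshold by at most one feature.

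**Limits of fair networks.** We return to two Gaussian groups and set $R_s(x)=\|\Sigma_s^{-1/2}(x-m_s)\|$.

**Definition 3.4 (Radial Parity).** A prediction $h$ satisfies *Radial Parity* if $(h,R_1)\sharp\mu_1=(h,R_2)\sharp\mu_2$.

Equivalently, $h$ is fair for the pair $\mu_s^\sigma=\mathcal N(m_s,\sigma^2\Sigma_s)$ for every $\sigma>0$. This follows from the uniqueness of Laplace transforms, since $d\mu_s^\sigma/d\mu_s=\sigma^{-p}e^{(1-\sigma^{-2})R_s^2/2}$.

Let $\overline{\mathcal F}$ be the closure in $L^2(\mu_1+\mu_2)$ of the real-valued fair networks.

**Theorem 3.5.** *If $\Sigma_1=\Sigma_2$ and $p\ge2$, then $\overline{\mathcal F}$ consists exactly of the square-integrable predictions which satisfy Radial Parity. For arbitrary covariances and any $p$, Radial Parity remains necessary.*

Under a common covariance and $p\ge2$, the infimum of the squared risk over fair networks is thus its infimum under Radial Parity. This constraint is strictly stronger than Demographic Parity.

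**Corollary 3.6.** *For any two distinct Gaussian groups, some fair $\{0,1\}$-valued prediction lies outside $\overline{\mathcal F}$. If $\mu_1=\mathcal N(e_1,\mathbf I)$, $\mu_2=\mathcal N(-e_1,\mathbf I)$ and $f^*(x)=x_1$, then $f_Q\notin\overline{\mathcal F}$ for every $Q$ which is continuous and strictly increasing on $(0,1)$.*

*Proof.* Fix $\sigma\ne1$. Distinct Gaussian laws are linearly independent, hence so are $\mu_1-\mu_2$ and $\mu_1^{\sigma}-\mu_2^{\sigma}$. The joint range of these two measures therefore spans $\mathbb R^2$. It is symmetric, by taking complements, and convex, by Lyapunov's theorem. So some set is null for the first measure and not for the second. Its indicator is fair and violates Radial Parity.

For the second claim, $f_Q$ is continuous at $\pm e_1$. Letting $\sigma\to0$, Radial Parity would give $Q(F_+(1))=Q(F_-(-1))$. With $\Phi$ the standard normal distribution function,
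$$F_+(1)=\frac{2\Phi(1)-\Phi(2)-1/2}{2\Phi(1)-1}<\frac12<1-F_+(1)=F_-(-1).\qquad\square$$

## 4 Discussion and open questions

Networks are dense among all predictions, yet fair networks are not dense among fair predictions for any two distinct Gaussian groups. If $f^*$ is the indicator of Corollary 3.6, fairness costs nothing. Still, the excess risk of fair networks is bounded below by a positive constant, whatever their size.

Our results concern exact parity. In Example 2.3, networks can approximate the prediction of Example 2.4 and be nearly fair. Theorem 3.2 does constrain such approximations. For a fixed architecture with bounded weights and output variance at least $v>0$, compactness keeps the Wasserstein distance between the two output laws away from zero. We do not know how fast the size or the weights must grow as this distance vanishes.

We also leave open the description of $\overline{\mathcal F}$ for general unequal covariances, where Radial Parity is not always sufficient. In Example 2.3, a half-space whose boundary contains the fixed point of $x\mapsto m_2+\sqrt2(x-m_1)$ has an indicator satisfying Radial Parity, while $\overline{\mathcal F}$ contains only constants. Finally, we do not know whether a non-constant continuous piecewise polynomial function can be fair in that example.

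## 5 Conclusion

The obstruction observed by Chzhen and Schreuder for affine predictions persists for all ReLU networks. For two Gaussian groups, products of eigenvalues decide which ranks are possible. For many groups, two units already reach the optimal number of features. For a common covariance, the price of using a network is the replacement of Demographic Parity by Radial Parity.

## 6 Omitted proofs

We first recall iterated integrals (Chen, 1977). A *letter* is a pair $\tau=(b,v)\in\mathbb R\times(0,\infty)$, and $g_\tau(t,\sigma)$ is the density of $\mathcal N(b,\sigma^2v^2)$. For finite words $w$ of letters, define the smooth functions
$$I_\emptyset=1,\qquad I_{\tau w}(t,\sigma)=\int_0^t g_\tau(y,\sigma)I_w(y,\sigma)\,dy .$$
The next proof adapts the minimal-relation argument of Deneufchâtel et al. (2011).

**Lemma 6.1.** *For $\sigma=1$, the functions $g_\tau I_w$ are linearly independent over $\mathbb R$ on every open interval.*

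*Proof.* These functions are entire, so we may work with identities between meromorphic functions. Let $\mathcal R$ be the ring of finite sums of *monomials* $re^q$, where $r\ne0$ is a real rational function and the $q$ are distinct real polynomials with $q(0)=0$. Comparing growth at $+\infty$ shows that this representation is unique.

If $\deg q=2$, then $r'+q'r$ is not constant: it has a pole if $r$ has one, and otherwise it has degree $\deg r+1$. Hence no non-trivial real combination of the $g_\tau$ is the derivative of an element of $\mathcal R$.

It suffices to show that the $I_w$ are independent over $\mathcal R$. Suppose that $\sum_wB_wI_w=0$ is a non-trivial relation. Choose it so that the length $d$ of its longest words is minimal, and then so that the $B_w$ with $|w|=d$ have as few monomials as possible in total. After a division, one monomial of some $B_{w_0}$ with $|w_0|=d$ equals $1$.

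Differentiation gives a relation with coefficients $B_w'+\sum_\tau g_\tau B_{\tau w}$. It has fewer monomials in length $d$, so all its coefficients vanish. Thus $B_w$ is constant for $|w|=d$, and $B_{w_0}=1$. If $d=0$, the relation reads $1=0$. Otherwise $w_0=\tau_0w_1$, and $B_{w_1}'=-\sum_\tau B_{\tau w_1}g_\tau$ is a non-trivial real combination, which is impossible. $\square$

**Lemma 6.2.** *Let $P_t=\{z\in\mathbb R^d:\langle u_i,z\rangle\le\alpha_i+\beta_it,\ i\in[N]\}$. There is a finite subset of $\mathbb R$ such that, on each interval of its complement,*
$$\gamma_\sigma(P_t)=\sum_wc_w(\sigma)I_w(t,\sigma),$$
*where the sum is finite and the $c_w$ are analytic on $(0,\infty)$.*

*Proof.* We use induction on $d$. A constraint with $u_i=0$ changes status at most once. This settles $d=0$ and lets us assume that $\|u_i\|=1$ for all $i$. Delete repeated constraints. If two constraints are opposite for all $t$, the measure is zero. Otherwise the bounding hyperplanes are distinct for all but finitely many $t$.

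Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For each $i$, the measure of $\{z:\langle u_j,z\rangle\le h_j\ \forall j\}$ equals
$$\int_{-\infty}^{h_i}\varphi_\sigma(y)\,\gamma_\sigma\{z\in u_i^\perp:\langle u_j,z+yu_i\rangle\le h_j\ \forall j\ne i\}\,dy .$$
When the hyperplanes are distinct, the integrand is continuous in $(y,h)$ near $y=h_i$, by dominated convergence. The measure is therefore $C^1$ in $h$ there, and
$$\partial_t\gamma_\sigma(P_t)=\sum_i\beta_i\varphi_\sigma(\alpha_i+\beta_it)\,\gamma_\sigma(P_{i,t}),$$
where $P_{i,t}\subset u_i^\perp$ is a family of the same kind. For $\beta_i\neq0$, the factor $\beta_i\varphi_\sigma(\alpha_i+\beta_it)$ is $\pm g_\tau(t,\sigma)$ with $\tau=(-\alpha_i/\beta_i,1/|\beta_i|)$. Apply the induction hypothesis and integrate. The constant of integration is analytic in $\sigma$, because $\gamma_\sigma(P_{t_0})$ and $I_w(t_0,\sigma)$ are. $\square$

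### Proof of Lemma 3.1

Expanding $f\sharp\mu_s-f\sharp\mu_{s'}$ over pieces and components gives
$$\sum_jc_j\,\ell_j\sharp(\nu_j|_{P_j})=0,$$
with $c_j>0$ for group $s$ and $c_j<0$ for group $s'$. Call $\ell_j\sharp\nu_j$ the *type* of the $j$-th term. No term is zero, so it suffices to show that the terms of each type sum to zero.

Each term is absolutely continuous with respect to Lebesgue measure on the affine subspace which supports its type. Lebesgue measures on distinct subspaces are mutually singular, so we may keep only the terms with a given subspace $L$. If $L$ is a point, there is only one type. Assume that $\dim L\geq1$.

A vector with law $\nu_j$ is an affine function of its image under $\ell_j$, plus an independent Gaussian vector. Hence $\ell_j\sharp(\nu_j|_{P_j})$ has density $y\mapsto\nu_j(P_j\mid\ell_j=y)$ with respect to its type, and Lemma 6.2 applies to this function along every line. Grouping the terms by their type $\theta$, with density $G_\theta$ on $L$, we obtain
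$$\sum_\theta G_\theta V_\theta=0\quad\text{a.e. on }L,$$
where $V_\theta$ is a linear combination of such functions.

For $\theta\ne\theta'$, the polynomial $\log(G_\theta/G_{\theta'})$ is not constant. Choose a direction in which none of these polynomials has identically zero derivative. On almost every line with this direction, the identity holds almost everywhere, and the $G_\theta$ are positive multiples of densities $g_\tau(\cdot,1)$ with distinct letters. By Lemmas 6.1 and 6.2, each $V_\theta$ vanishes on such a line outside a finite set. Fubini's theorem concludes the proof. $\square$

### Proof of Theorem 3.2

After a linear change of variables, $\Sigma_1=\mathbf I$ and $\Sigma_2=\Lambda=\operatorname{diag}(\lambda_i)$. Let $V$ range over the $p\times r$ matrices with orthonormal columns. By Cauchy interlacing and the connectedness of the Grassmannian, $\det(V^\top\Lambda V)$ ranges over the interval $[\lambda_{p-r+1}\cdots\lambda_p,\ \lambda_1\cdots\lambda_r]$.

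($\Rightarrow$) For a piece of rank $r$ with matrix $A$, let $d_s(A)$ be the product of the non-zero eigenvalues of $A\Sigma_sA^\top$. The singular value decomposition gives $d_2(A)=d_1(A)\det(V^\top\Lambda V)$, where $V$ spans the row space of $A$. By Lemma 3.1, $d_1$ and $d_2$ take the same finite set of values on the pieces of rank $r$, so they have the same maximum. If $(*)$ fails, then either $d_2>d_1$ on all these pieces or $d_2<d_1$ on all of them, a contradiction.

($\Leftarrow$) Choose $V$ with $\det(V^\top\Lambda V)=1$. Rotating its columns, we may assume that $V^\top\Lambda V=D^2$ with $D$ positive and diagonal. The two laws of $V^\top X$ have the form $\mathcal N(a_1,\mathbf I)$ and $\mathcal N(a_2,D^2)$.

Define an orthogonal matrix $C$ by $Ce_i=e_{i+1}$ for $i<r$ and $Ce_r=-e_1$, and put $M=DC$. Then
$$MM^\top=D^2,\qquad M^r=-(\det D)\,\mathbf I=-\mathbf I .$$
The map $T(u)=a_2+M(u-a_1)$ sends the first law to the second. Since $1$ is not an eigenvalue of $M$, it has a fixed point $c$, and $T(u)-c=M(u-c)$. Following the max filtering construction of Cahill et al. (2022), set
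$$f_i(x)=\max_{0\le j<2r}\langle\theta_i,\,M^j(V^\top x-c)\rangle,\qquad i\in[r].$$
As $M^{2r}=\mathbf I$, the map $f$ is a $T$-invariant function of $V^\top x$, so it is fair.

For each $(j_1,\dots,j_r)$, the determinant of the matrix with rows $\theta_i^\top M^{j_i}$ is a non-zero polynomial in $(\theta_1,\dots,\theta_r)$. Outside the zero sets of these finitely many polynomials, all pieces have rank $r$. $\square$

### Proof of Theorem 3.3

Denote the parameters of the components of group $1$ by $(m'_d,\Sigma'_d)$, $d\in[n_1]$, and those of all other components by $(m_c,\Sigma_c)$, $c\in[n]$.

*Part 1.* Suppose that a non-constant fair network exists. Taking one coordinate, we may assume that it is real-valued. Let $\ell_j(x)=a_j^\top x+b_j$, $j\in J$, be its non-constant pieces. Lemma 3.1 gives maps $\phi_c:J\to J$ and $\psi_c:J\to[n_1]$ such that, for all $j$ and $c$,
$$\ell_j(m_c)=\ell_{\phi_c(j)}(m'_{\psi_c(j)}),\qquad a_j^\top\Sigma_ca_j=a_{\phi_c(j)}^\top\Sigma'_{\psi_c(j)}a_{\phi_c(j)} .\tag{1}$$
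Replace $J$ by a minimal non-empty subset stable under all the $\phi_c$. Subtracting a common constant from the $b_j$ preserves (1), so we add the equation $\sum_jb_j=0$. We obtain a system of homogeneous equations in $(a_j,b_j)_{j\in J}$ which has a non-zero solution.

Up to relabeling, there are countably many minimal patterns $(J,\phi,\psi)$. Fix one, and allow complex means and complex symmetric matrices. By the main theorem of elimination theory, the parameters for which a homogeneous polynomial system has a non-zero complex solution form an algebraic set (Mumford, 1976). A proper algebraic set meets the real parameters in a null set. So it suffices to find one parameter, possibly degenerate, for which the only solution is zero. Leader et al. (2011) use a similar specialization in Euclidean Ramsey theory.

Take $\Sigma_c=e_ce_c^\top$ for $c\le\min(n,p)$ and $m_c=e_{n+c}$ for $1\le c\le p-n$. Since $p-n<n$, we may also set $m_n=-\sum_{c<n}m_c$. All remaining parameters, including the $m'_d$ and $\Sigma'_d$, are zero. The quadratic equations force the first $\min(n,p)$ coordinates of each $a_j$ to vanish. The linear equations read
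$$a_j^\top m_c+b_j=b_{\phi_c(j)} .$$
Averaging over $c$ gives $b_j=\frac1n\sum_cb_{\phi_c(j)}$. The set on which $\operatorname{Re}b_j$ is maximal is therefore stable, and equals $J$ by minimality. The same holds for $\operatorname{Im}b_j$. Thus the $b_j$ are equal, hence zero. Then $a_j^\top m_c=0$ for all $c$, so the remaining coordinates of $a_j$ vanish too.

*Part 2.* Choose $\pi:[n]\to[n_1]$ whose restriction to each group is onto. Give each component $d$ of group $1$ the weight $1/n_1$. In every other group, share this weight equally among the preimages of $d$. Then $|\langle\beta,x\rangle+b|$ is fair as soon as
$$\langle\beta,m_c+m'_{\pi(c)}\rangle+2b=0,\qquad\beta^\top(\Sigma_c-\Sigma'_{\pi(c)})\beta=0,\qquad c\in[n].$$
Fix $\beta_p=1$ and $\beta_i=0$ for $2n\le i<p$, which leaves $2n$ unknowns. Consider the parameters
$$m'_d=0,\quad\Sigma'_d=\mathbf I,\quad\Sigma_c=\mathbf I+\tfrac12(e_ce_p^\top+e_pe_c^\top),\quad m_c=e_{n+c}\ (c<n),\quad m_n=0 .$$
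The equations become $\beta_c=0$ for $c\le n$, $\beta_{n+c}+2b=0$ for $c<n$, and $2b=0$. This linear system is invertible, so the implicit function theorem gives a solution for all nearby parameters.

For the affine statement, replace the first equations by $\langle\beta,m_c-m'_{\pi(c)}\rangle=0$, take $m_n=e_{2n}$, and solve for $\beta_1,\dots,\beta_{2n}$. $\square$

### Proof of Theorem 3.5: necessity

Radial Parity passes to $L^2$ limits, so consider a real-valued fair network $f$. Put $f_s(z)=f(m_s+\Sigma_s^{1/2}z)$ and $\nu_\sigma=f_1\sharp\gamma_\sigma-f_2\sharp\gamma_\sigma$. We know that $\nu_1=0$, and must show that $\nu_\sigma=0$ for all $\sigma$.

Attach the letter $\tau=(b,\|a\|)$ to each non-constant piece $\langle a,z\rangle+b$ of $f_1$ or $f_2$, and write $b_\tau=b$. Outside the finitely many values of the constant pieces, $\nu_\sigma$ has a density $\rho=\sum_\tau g_\tau V_\tau$. Here $V_\tau(t,\sigma)$ is a signed sum of the measures
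$$\gamma_\sigma\{z\in a^\perp:z+(t-b)a/\|a\|^2\in P\},$$
over the pieces with letter $\tau$ and their polyhedra $P$.

The $f_s$ are Lipschitz, and $\sigma\partial_\sigma f_s(\sigma z)=f_s(\sigma z)-b$ when $\sigma z$ is interior to the polyhedron of a piece with intercept $b$. Constant pieces contribute zero. Hence, for $\psi\in C_c^\infty(\mathbb R)$,
$$\sigma\,\partial_\sigma\!\int\psi\,d\nu_\sigma=\int\psi'(t)\sum_\tau(t-b_\tau)\,g_\tau V_\tau\,dt .\tag{2}$$
Remove from $\mathbb R$ the values of the constant pieces and the exceptional points of Lemma 6.2. On each remaining interval, $V_\tau=\sum_wc_{\tau,w}(\sigma)I_w$, and (2) gives
$$\sigma\,\partial_\sigma\rho=-\partial_t\sum_\tau(t-b_\tau)\,g_\tau V_\tau .\tag{3}$$
Suppose that some $c_{\tau,w}$ is not identically zero, and let $d$ be the smallest order of vanishing of these functions at $\sigma=1$. Then $\rho=(\sigma-1)^d\tilde\rho$ with $\tilde\rho$ smooth, and $\tilde\rho(\cdot,1)\not\equiv0$ by Lemma 6.1. As $\nu_1=0$, we have $d\ge1$. The right-hand side of (3) is $O(|\sigma-1|^d)$. Dividing by $(\sigma-1)^{d-1}$ and letting $\sigma\to1$ gives $\tilde\rho(\cdot,1)\equiv0$, a contradiction.

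So all the $V_\tau$ vanish outside a finite set of $t$, and (2) shows that $\nu_\sigma=\nu_1=0$. $\square$

### Proof of Theorem 3.5: sufficiency

We may assume that $\Sigma_1=\Sigma_2=\mathbf I$. If $m_1=m_2$, all networks are fair, and networks are dense in $L^2$. So let $\delta=\|m_1-m_2\|>0$.

Call a bounded function $\kappa\ge0$ *balanced* if $R_1\sharp(\kappa\,dx)=R_2\sharp(\kappa\,dx)$, and a set balanced if its indicator is. Radial Parity is preserved by truncating and rounding $h$. Moreover, the density of $\mu_s$ is the same positive function of $R_s$ in both groups. It thus suffices to approximate $h=\sum_{j=1}^Ny_j\mathbf 1_{E_j}$, where the $E_j$ are disjoint and balanced.

Off the line through $m_1$ and $m_2$, we use the coordinates $u=R_2(x)$, $v=R_1(x)$ and the direction $\omega\in\mathbb S^{p-2}$ from this line. If $\varrho$ is the distance to the line, a change of variables and Heron's formula give $dx=J(u,v)\,du\,dv\,d\omega$, with $d\omega$ uniform and
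$$J=\mathrm{const}\cdot uv\,\varrho^{p-3},\qquad4\delta^2\varrho^2=\big((u+v)^2-\delta^2\big)\big(\delta^2-(u-v)^2\big).\tag{4}$$

*Step 1: truncation.* Let $E$ be balanced, $L\ge2\delta$, and $D_L=\{R_1\le L,\ R_2\le L\}$. The measure
$$R_1\sharp(\mathbf 1_{E\cap D_L}dx)-R_2\sharp(\mathbf 1_{E\cap D_L}dx)$$
has a density $q$ with $\int q=0$ and $|q|=O(L^{p-1})$. Since $|R_1-R_2|\le\delta$, it vanishes outside $[L-\delta,L]$. Let $\zeta$ be the uniform density on $[L-3\delta/4,L-\delta/4]$, and put
$$c_{E,L}(x)=\frac{q^+(u)\zeta(v)+\zeta(u)q^-(v)}{J(u,v)} .$$
Where the numerator is non-zero, $u,v\in[L-\delta,L]$ and $|u-v|\le3\delta/4$. By (4), such pairs are attained and $J$ is of order $L^{p-1}$ there. So $c_{E,L}\le C$, with $C$ depending only on $p$ and $\delta$. Integrating in $u$ and in $v$ shows that $\mathbf 1_{E\cap D_L}+c_{E,L}$ is balanced.

Set $L_i=L+2\delta i$ and
$$\kappa_j=\frac1{M+NC}\sum_{i=1}^M\big(\mathbf 1_{E_j\cap D_{L_i}}+c_{E_j,L_i}\big).$$
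Corrections with different $i$ have disjoint supports, which miss $D_L$. Hence the $\kappa_j$ are balanced, have bounded support, and satisfy $\sum_j\kappa_j\le1$. On $D_L$ we have $\kappa_j=\frac M{M+NC}\mathbf 1_{E_j}$.

*Step 2: rounding.* We use a classical extreme point argument (see Gutmann et al., 1991). Consider the families $\kappa'_j\ge0$ with $\sum_j\kappa'_j\le1$ such that $\kappa'_j$ vanishes where $\kappa_j$ does, and $R_s\sharp(\kappa'_jdx)=R_s\sharp(\kappa_jdx)$ for $s=1,2$. They form a non-empty convex weak-$*$ compact set. Take an extreme point and put $\kappa'_0=1-\sum_j\kappa'_j$.

Suppose that these functions are not all indicators. Then two of them exceed some $\eta>0$ on a compact set $F$ of positive measure which avoids the line. By continuity of translations in $L^1$, for small $a>0$ there is a set of positive measure whose translates in $(u,v)$ by $(0,0),(a,0),(0,a),(a,a)$ lie in $F$. Shrinking this set makes the translates disjoint. Let $\xi=\pm1/J$ on them, with signs $+,-,-,+$, and $\xi=0$ elsewhere. Both $R_s\sharp(\xi\,dx)$ vanish. We can add a small multiple of $\xi$, of either sign, to one of the two functions and subtract it from the other. This contradicts extremality.

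We obtain disjoint bounded balanced sets $E'_j$ with $E'_j\cap D_L\subset E_j$ and $\mu_s(E'_j)=\int\kappa_j\,d\mu_s$. Thus $\mu_s(E_j\triangle E'_j)\to0$ as $L,M\to\infty$, and we may assume that the $E_j$ are bounded.

*Step 3: cycles.* Let $E$ be bounded and balanced, with positive measure. We claim that it has distinct Lebesgue density points $x_0,\dots,x_{n-1}$ with
$$R_1(x_{i-1})=R_2(x_i),\qquad i\in[n],\quad x_n=x_0 .\tag{5}$$
Let $E^*\subset E$ be a $\sigma$-compact set of density points of full measure. View $\Gamma=(R_2,R_1)(E^*)$ as a set of directed edges between radii.

Under the uniform law on $E$, the pair $(R_2,R_1)$ is absolutely continuous and has two equal marginals $\nu$. It defines a stationary Markov chain $(U_k)$ whose steps lie almost surely in $\Gamma$, with $k$-step densities $\pi_k$ relative to $\nu$. Put $W=\sum_{k\ge1}2^{-k}\pi_k$ and $A_u=\{v:W(u,v)>0\}$. Then $\nu(A_u)>0$ for $\nu$-almost every $u$, and
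$$\int\pi_k(u,v)W(v,v')\,d\nu(v)\le2^kW(u,v') .$$
By Fubini's theorem, almost surely $A_{U_k}\subset A_{U_0}$ up to a null set. The measures of these two sets have the same law, so the sets coincide up to a null set. Hence there is a set $A=A_u$ of positive measure such that $W>0$ almost everywhere on $A\times A$.

For almost every $(v,v')\in A\times A$, there are therefore paths in $\Gamma$ from $v$ to $v'$ and back. A shortest closed path has distinct edges. Choosing a point of $E^*$ above each edge gives (5).

*Step 4: blocks.* By (5), for $1\le i<n$ there is an isometry $T_i$ with $T_im_1=m_2$ and $T_ix_{i-1}=x_i$. Put $G_0=\mathrm{id}$ and $G_i=T_i\circ G_{i-1}$.

The points $G_{n-1}^{-1}m_1$ and $m_2$ are at the same distance from $x_0$, again by (5). So the reflection $H$ which exchanges them fixes $x_0$; if they coincide, let $H=\mathrm{id}$. Set $T_n=H\circ G_{n-1}^{-1}$. Then $T_nm_1=m_2$ and $G_n=H$ is an involution. Every $T_i$ sends $\mu_1$ to $\mu_2$ and satisfies $R_2\circ T_i=R_1$.

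Let $B$ be a small open ball centered at $x_0$, so that $G_0B,\dots,G_{n-1}B$ are disjoint. As the $x_i$ are density points, the set of $x\in B$ such that $G_ix\in E$ and $G_iHx\in E$ for all $i<n$ has positive measure. It contains a compact $H$-invariant set $Z$ of positive measure. We call $\bigcup_{i<n}G_iZ\subset E$ a *block*. It is balanced, because $T_i$ maps $G_{i-1}Z$ onto $G_iZ$ and $G_nZ=Z$.

Take a network $g$ with values in $[0,1]$, equal to $1$ on $Z$ and supported in a small neighborhood of $Z$ inside $B$. Replace it by $\min(g,g\circ H)$, which is $H$-invariant. The network $f=\sum_{i<n}g\circ G_i^{-1}$ satisfies $f\circ T_i=f$ on $G_{i-1}B$, so
$$f\sharp(\mu_1|_{G_{i-1}B})=f\sharp(\mu_2|_{G_iB}),\qquad i\in[n].$$
Summing over $i$ shows that $f\sharp\mu_1$ and $f\sharp\mu_2$ agree outside $\{0\}$, hence everywhere. As the neighborhood shrinks, these fair networks converge in $L^2$ to the indicator of the block.

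*Step 5: exhaustion.* A maximal family of disjoint blocks in $E_j$ is countable. The remainder of $E_j$ is balanced, so it is null by Steps 3 and 4. Thus $h$ is a limit of finite linear combinations of indicators of disjoint blocks.

Blocks are compact, so the corresponding networks of Step 4 can be chosen with disjoint supports. Any linear combination of them is fair, since its law outside $\{0\}$ is the sum of the laws of its terms. Therefore $h\in\overline{\mathcal F}$. $\square$
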